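\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of an Achievable Rate Region for the Half-Duplex MAC with Generalized Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the rate region of Abu Al Haija and Vu is achievable on the discrete memoryless half-duplex multiple access channel with generalized feedback (MAC-GF). The code occupies one block of three time slots, and the user who speaks first is chosen according to the rate pair. The second speaker encodes the first speaker's cooperative message together with its own. One explicit rate split then covers the whole region without Fourier--Motzkin elimination, and one bound from Markov's inequality covers every decoding error. A binary example shows that the original elimination omits constraints, and that single-block codes on general channels need the freedom to choose the first speaker. The original slot order suffices if a message may span two blocks, or if the second user has a silent input, as in the Gaussian channel. Short proofs are also given for the outer bound, the $m$-user region (with a suitable slot order), and the capacity of the physically degraded two-user channel.
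\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{wo} wireless users who overhear each other can raise their rates to a common destination by exchanging parts of their messages and sending those parts together. Half-duplex users must take turns to make this exchange. The half-duplex MAC-GF models the situation with three time slots: each user has one slot in which the other listens, and both transmit in the last.

Slepian and Wolf \cite{SW} determine the capacity of the MAC with a common message, and Willems \cite{conf} reduces the MAC with conferencing encoders to it. For the full-duplex MAC-GF, Willems et al. \cite{gf} use block Markov encoding and backward decoding. Abu Al Haija and Vu \cite{AV} treat the half-duplex channel. Their main result, \cite[Theorem 1]{AV}, is an achievable region based on partial decode-forward (PDF) relaying.

The proof in \cite{AV} uses six message parts, lists twelve error events at the destination, and applies Fourier--Motzkin elimination (FME) to twelve rate constraints. The conference version \cite{AVisit} uses twenty error events and error exponents. The simplest earlier derivation we know is the decode-forward (DF) scheme of \cite[Theorem 2]{AV}, used again for Gaussian channels in \cite{AVrate}. It has four message parts and eight constraints, and it also ends with an elimination. General coding theorems such as \cite{LC,LL} can replace the error analysis of a given scheme, but the scheme must still be chosen and its split rates removed.

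In this paper, we keep the message parts and the third slot of the DF scheme and change one codebook. The codeword of the second speaker depends on \emph{both} cooperative messages, as in ordinary decode-forward relaying \cite{CE}. This removes one constraint at the destination, and choosing the first speaker makes its mirror image automatic. Each user can then share as much of its message as the inter-user link carries, which is Willems' rule for conferencing \cite{conf}. Checking this split takes a few lines and replaces FME. The error analysis needs no typical sets or packing lemma. It uses only a conditional form of Shannon's random coding bound \cite{Sh57}, which we prove by the union bound and Markov's inequality (compare \cite{PPV}). These tools are classical. The contribution is their combination with the choice of speaking order.

The change also repairs a gap. The elimination in \cite{AV} omits constraints, and on some channels the schemes given there do not attain the stated region. On the example we give, no single-block code in which user 1 speaks first attains it either. We prove that the entire stated region is achievable on every discrete memoryless channel, in one block, when either user may speak first. With the slot order of \cite{AV} imposed, it remains achievable if a message may span two blocks or if user 2 has a silent input.

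Section \ref{sec:model} fixes the model. Section \ref{sec:ach} and Appendix \ref{app:err} contain the whole proof of the main theorem. The remaining sections are complements: Section \ref{sec:order} examines the slot order, Section \ref{sec:outer} gives the outer bound, and Sections \ref{sec:m} and \ref{sec:gauss} treat $m$ users and Gaussian channels. Section \ref{sec:concl} concludes.

\section{Channel Model}\label{sec:model}

The channel is memoryless and has three modes, with transition probabilities
\[
p(y,y_{12}|x_1),\qquad p(y,y_{21}|x_2),\qquad p(y|x_1,x_2).
\]
The destination observes $Y$ in every mode. User 2 observes $Y_{12}$ in mode 1, and user 1 observes $Y_{21}$ in mode 2. Exactly one mode is active in each of the $n$ channel uses, according to a schedule fixed with the code. Alphabets are finite except in Section \ref{sec:gauss}, and logarithms are to base 2.

The messages $W_1,W_2$ are independent and uniform on sets $\mathcal{W}_1,\mathcal{W}_2$. Each input symbol is a function of its user's message and past observations. The destination estimates both messages from $Y^n$. A pair $(R_1,R_2)$ of nonnegative rates is \emph{achievable} if some sequence of codes has $\liminf_n n^{-1}\log|\mathcal{W}_k|\ge R_k$ for $k=1,2$ and vanishing average error probability. The achievable pairs form a closed set, the capacity region.

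A \emph{three-slot code} uses mode $t$ in one interval, called slot $t$, of length $\alpha_tn+O(1)$, where $\alpha_t\ge0$ and $\alpha_1+\alpha_2+\alpha_3=1$. The slots occur in the order $(1,2,3)$ or $(2,1,3)$. As in \cite{AV}, the inputs are written $X_{10}$ in slot 1, $X_{20}$ in slot 2 and $(X_{13},X_{23})$ in slot 3, and $Y_t$ is the destination's output in slot $t$.

\section{Decode-Forward Scheme with an Explicit Rate Split}\label{sec:ach}

The region in the following theorem is that of \cite[Theorem 1]{AV}.

\begin{theorem}\label{th:main}
Let $\cR_{\mathrm{PDF}}$ be the convex closure of the rate pairs satisfying
\begin{align}\label{eq:pdf}
R_1&\le \alpha_1I(X_{10};Y_{12})+\alpha_3I(X_{13};Y_3|X_{23},U,V)\nonumber\\
R_2&\le \alpha_2I(X_{20};Y_{21})+\alpha_3I(X_{23};Y_3|X_{13},U,V)\nonumber\\
R_1+R_2&\le \alpha_1I(X_{10};Y_{12})+\alpha_2I(X_{20};Y_{21})+\alpha_3I(X_{13},X_{23};Y_3|U,V)\nonumber\\
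R_1+R_2&\le \alpha_1I(X_{10};Y_1)+\alpha_2I(X_{20};Y_{21})+\alpha_3I(X_{13},X_{23};Y_3|V)\nonumber\\
R_1+R_2&\le \alpha_1I(X_{10};Y_{12})+\alpha_2I(X_{20};Y_2)+\alpha_3I(X_{13},X_{23};Y_3|U)\nonumber\\
R_1+R_2&\le \alpha_1I(X_{10};Y_1)+\alpha_2I(X_{20};Y_2)+\alpha_3I(X_{13},X_{23};Y_3)
\end{align}
for some slot lengths and some law $p(x_{10},u)p(x_{20},v)p(x_{13}|u,v)p(x_{23}|u,v)$. Every pair in $\cR_{\mathrm{PDF}}$ is achievable by three-slot codes, in one of the orders $(1,2,3)$ and $(2,1,3)$.
\end{theorem}

\subsection{Reduction to Four Constraints}\label{sec:red}

A \emph{parameter choice} consists of slot lengths and a law $p(x_{10})p(x_{20})p(s)p(x_{13}|s)p(x_{23}|s)$. For $T\subseteq\{1,2\}$, write $X_T=(X_{k3})_{k\in T}$ and put
\begin{align*}
a_1&=\alpha_1I(X_{10};Y_{12}), & b_k&=\alpha_kI(X_{k0};Y_k), & c_T&=\alpha_3I(X_T;Y_3|X_{T^c},S),\\
a_2&=\alpha_2I(X_{20};Y_{21}), & e_k&=\min\{a_k,b_k\}, & d&=\alpha_3I(X_{13},X_{23};Y_3).
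\end{align*}
For numbers indexed by users, a subscript $T$ denotes the sum over $T$, as in $R_T=\sum_{k\in T}R_k$. Let $\cR$ be the closure of the set of rate pairs that satisfy, for some parameter choice,
\begin{subequations}\label{eq:df}
\begin{align}
R_T&\le a_T+c_T\qquad\text{for all }T,\label{eq:dfa}\\
R_1+R_2&\le e_1+e_2+d.\label{eq:dfb}
\end{align}
\end{subequations}

For any collection $G$ of auxiliary variables and inputs, $I(X_{13},X_{23};Y_3|G)=H(Y_3|G)-H(Y_3|X_{13},X_{23})$. Removing variables from $G$ therefore cannot decrease it. In particular,
\begin{equation}\label{eq:mono}
0=c_\emptyset\le c_{T'}\le c_T\le d\qquad\text{for }T'\subseteq T.
\end{equation}
Take $S=(U,V)$. The first three lines of (\ref{eq:pdf}) are then (\ref{eq:dfa}). The final term in each of the last four lines is at most $d$, so these lines imply (\ref{eq:dfb}).

The region $\cR$ is convex. Indeed, to \emph{mix} finitely many weighted parameter choices, average their slot lengths, mix their laws in each slot in proportion to the time they contribute to it, and include the index of the choice in $S$. Each $c_T$ then equals its weighted average. By concavity, $a_k,b_k,e_k,d$ are at least their weighted averages.

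Hence $\cR_{\mathrm{PDF}}\subseteq\cR$, and it suffices to achieve every pair satisfying (\ref{eq:df}).

\subsection{Coding Scheme}\label{sec:code}

We describe the order $(1,2,3)$, summarized in Table \ref{tab:code}. Fix a parameter choice, a number $\lambda\in(0,1)$, and splits $R_k=r_k+q_k$ with $r_k,q_k\ge0$. The message of user $k$ consists of a cooperative part $j_k$ of $\lfloor\lambda nr_k\rfloor$ bits and a private part $\ell_k$ of $\lfloor\lambda nq_k\rfloor$ bits.

\subsubsection{Codebook generation}
Draw independent sequences $\bs{x}_{10}(j_1)$, $\bs{x}_{20}(j_1,j_2)$ and $\bs{s}(j_1,j_2)$ for slots 1, 2 and 3, with i.i.d.\ entries from $p(x_{10})$, $p(x_{20})$ and $p(s)$. Given these, draw each $\bs{x}_{k3}(j_1,j_2,\ell_k)$ independently by passing $\bs{s}(j_1,j_2)$ through $p(x_{k3}|s)$.

\subsubsection{Encoding}
The users send the codewords in Table \ref{tab:code}, each using its estimate of the other's cooperative part.

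\subsubsection{Decoding}
All decoders use maximum likelihood. User 2 decodes $j_1$ from slot 1. User 1, who knows $j_1$, decodes $j_2$ from slot 2. The destination decodes $(j_1,j_2,\ell_1,\ell_2)$ from the whole block, computing likelihoods as if the users had decoded correctly.

\begin{table}[t]
\centering
\caption{Encoding and decoding in the order $(1,2,3)$}\label{tab:code}
\begin{tabular}{|c|c|c|c|}
\hline
 & slot 1 & slot 2 & slot 3\\ \hline
user 1 & sends $\bs{x}_{10}(j_1)$ & decodes $\tilde{j}_2$ & sends $\bs{x}_{13}(j_1,\tilde{j}_2,\ell_1)$\\ \hline
user 2 & decodes $\tilde{j}_1$ & sends $\bs{x}_{20}(\tilde{j}_1,j_2)$ & sends $\bs{x}_{23}(\tilde{j}_1,j_2,\ell_2)$\\ \hline
destination & \multicolumn{3}{c|}{decodes $(j_1,j_2,\ell_1,\ell_2)$ at the end of the block}\\ \hline
\end{tabular}
\end{table}

Appendix \ref{app:err} shows that the error probability, averaged over codebooks, vanishes if
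\begin{subequations}\label{eq:con}
\begin{align}
r_k&\le a_k\qquad\text{for }k=1,2,\label{eq:cona}\\
q_T&\le c_T\qquad\text{for all }T,\label{eq:conb}\\
q_1+R_2&\le b_2+d,\label{eq:conc}\\
R_1+R_2&\le b_1+b_2+d.\label{eq:cond}
\end{align}
\end{subequations}
Some codebook does at least as well as the average. Letting $\lambda\to1$, we see that (\ref{eq:con}) makes $(R_1,R_2)$ achievable.

\subsection{Choice of the Order and the Split}\label{sec:split}

Let $(R_1,R_2)$ satisfy (\ref{eq:df}). We may assume that
\begin{equation}\label{eq:order}
R_1\ge e_1\quad\text{or}\quad R_2\le e_2.
\end{equation}
If this fails, then $R_2>e_2$, so it holds after exchanging the names of the users, that is, in the order $(2,1,3)$. Set
\[
r_k=\min\{R_k,a_k\},\qquad q_k=\max\{R_k-a_k,0\}.
\]
Then (\ref{eq:cona}) holds by definition, and (\ref{eq:cond}) follows from (\ref{eq:dfb}). For (\ref{eq:conb}), put $T'=\{k\in T:R_k>a_k\}$. By (\ref{eq:dfa}) and (\ref{eq:mono}),
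\[
q_T=R_{T'}-a_{T'}\le c_{T'}\le c_T.
\]
For (\ref{eq:conc}), use (\ref{eq:order}). If $R_1\ge e_1$, then $r_1\ge e_1$, and (\ref{eq:dfb}) gives $q_1+R_2=R_1+R_2-r_1\le e_2+d$. If $R_2\le e_2$, the same bound follows from $q_1\le c_{\{1\}}\le d$. Since $e_2\le b_2$, all of (\ref{eq:con}) holds. Thus every pair in $\cR$ is achievable, which proves Theorem \ref{th:main}.\hfill$\square$

\subsection{Comparison of the PDF and DF Regions}

Expanding the minima in (\ref{eq:dfb}) gives four bounds, of which $a_1+a_2+d$ is redundant by (\ref{eq:dfa}) and (\ref{eq:mono}). So $\cR$ is the DF region of \cite[Theorem 2]{AV}, and we have proved its achievability as well. In \cite[Remark 5]{AV}, equality of the two regions is left undecided for discrete channels. A one-time pad \cite{Sh49} settles it.

\begin{corollary}\label{cor:eq}
For every discrete memoryless half-duplex MAC-GF, $\cR_{\mathrm{PDF}}=\cR$.
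\end{corollary}
\begin{proof}
Suppose the values of $p(s)$ are multiples of $1/M$. Write $S=\varphi(U+V\bmod M)$, where $U,V$ are uniform on $\mathbb{Z}_M$ and $U,V,X_{10},X_{20}$ are independent. Then $(X_{13},X_{23},Y_3)$ is independent of $U$ alone and of $V$ alone, and it depends on $(U,V)$ only through $S$. Hence (\ref{eq:df}) implies (\ref{eq:pdf}). Rational laws are dense and all the bounds are continuous, so $\cR\subseteq\cR_{\mathrm{PDF}}$.
\end{proof}

\section{The Order of the Time Slots}\label{sec:order}

The blocks in \cite{AV} always have the order $(1,2,3)$. The next result describes the effect of imposing that order.

\begin{proposition}\label{pr:order}
Suppose every block must have the order $(1,2,3)$.
\begin{enumerate}
\item[(a)] On some channel, a pair satisfying (\ref{eq:pdf}) is not achievable by single-block codes, whatever the slot lengths.
\item[(b)] On every channel, all of $\cR$ is achievable over a sequence of blocks if each message pair may span two consecutive blocks.
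\item[(c)] Suppose user 2 has a silent input $0$, meaning that $p(y|x_1,0)$ in mode 3 equals $p(y|x_1)$ in mode 1. Then all of $\cR$ is achievable by single-block codes.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take binary inputs with $Y_1=Y_{12}=X_{10}$ and $Y_{21}=X_{20}$, and let $Y_2,Y_3$ be constant. For uniform inputs and $\alpha_1=\alpha_2=\frac12$, the right sides of (\ref{eq:pdf}) are $\frac12,\frac12,1,1,\frac12,\frac12$. So $(0,\frac12)$ satisfies (\ref{eq:pdf}). But the destination learns only what user 1 sends before hearing anything. Thus $Y^n$ is independent of $W_2$, which forces $R_2=0$.

(b) Run a code of order $(2,1,3)$ on slot 2 of one block and slots 1 and 3 of the next. Then $B$ blocks carry $B-1$ message pairs on disjoint slots. Let $n\to\infty$ and then $B\to\infty$.

(c) Let the pair satisfy (\ref{eq:df}). If $R_1\ge e_1$, then (\ref{eq:order}) already holds. Otherwise put $\theta=R_1/e_1$ and shorten slot 1 to $\theta\alpha_1$. Mix the freed time into slot 3 as in Section \ref{sec:red}, using the law $S=X_{13}\sim p(x_{10})$, $X_{23}=0$.

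This multiplies $a_1,b_1,e_1$ by $\theta$, leaves every $c_T$ unchanged, and raises $d$ by at least $(1-\theta)b_1$. Hence (\ref{eq:dfb}) still holds. So does (\ref{eq:dfa}): the case $T=\{2\}$ is unchanged, and the others follow from it, $R_1\le\theta a_1$ and (\ref{eq:mono}). The new value of $e_1$ is $R_1$, so (\ref{eq:order}) holds.
\end{proof}

\begin{remark}
The error analysis in \cite{AV} requires $R_2+R_{13}\le J_7$, where $R_{13}\ge0$ is a private rate and $J_7=\alpha_2I(X_{20};Y_2)+\alpha_3I(X_{13},X_{23};Y_3|U)$. Its consequence $R_2\le J_7$ and the symmetric bound on $R_1$ are missing from (\ref{eq:pdf}). In the example above, $J_7=0$. The schemes of \cite{AV} fail there in either order, because their codeword for slot 1 depends on $W_1$ alone.
\end{remark}

\section{Outer Bound}\label{sec:outer}

The converse in \cite[Appendix C]{AV} takes the input in slot 2 to be a function of $W_2$ alone, which excludes the code of Section \ref{sec:ach}. The bound holds without that restriction. Let $\cR^+$ be the region $\cR$ of the enhanced channel in which $Y_{12}$ is replaced by $(Y_1,Y_{12})$ and $Y_{21}$ by $(Y_2,Y_{21})$.

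\begin{theorem}\label{th:outer}
Every pair achievable with schedules fixed in advance lies in $\cR^+$. If the channel is physically degraded, so that $X_{10}\to Y_{12}\to Y_1$ and $X_{20}\to Y_{21}\to Y_2$ are Markov chains for all input laws, then the capacity region is $\cR$.
\end{theorem}
\begin{proof}
Appendix \ref{app:outer} proves the first claim. For a degraded channel the enhancement changes neither $a_1$ nor $a_2$, so $\cR^+=\cR$.
\end{proof}

\begin{remark}
By Corollary \ref{cor:eq}, $\cR^+$ is also described by (\ref{eq:pdf}) with the same replacements. This gives the outer bounds of both \cite[Theorem 3]{AV} and \cite[Corollary 2]{AV}, understood as closed regions.
\end{remark}

\section{Generalization to $m$ Users}\label{sec:m}

With $m$ users, slot $k\le m$ has input $X_{k0}$, output $Y_k$ at the destination, and output $Y_{kk'}$ at each user $k'\ne k$. In slot $m+1$, all users send inputs that are conditionally independent given $S$. Put $a_k=\alpha_k\min_{k'\ne k}I(X_{k0};Y_{kk'})$, and define $b_k,e_k,c_T,d$ as before, with slot $m+1$ in place of slot 3. The following is the region of \cite[Theorem 4]{AV}.

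\begin{theorem}\label{th:m}
Every point in the convex closure of the rate tuples satisfying
\[
R_T\le a_T+c_T\quad\text{for all }T\subseteq\{1,\dots,m\},\qquad \sum_{k}R_k\le\sum_ke_k+d
\]
for some parameter choice is achievable in one block of $m+1$ slots, with the first $m$ in a suitable order.
\end{theorem}
\begin{proof}
Mixing again gives convexity. Relabel so that the users with $R_k\ge e_k$ speak first, and split the rates as before. User $k$ sends $\bs{x}_{k0}(j_1,\dots,j_k)$ in slot $k$, from which the others decode $j_k$. In the last slot it sends a private codeword superimposed on $\bs{s}(j_1,\dots,j_m)$.

Conditions (\ref{eq:cona}) and (\ref{eq:conb}) arise and hold as before. Group the remaining wrong candidates by the first $h$ with $j_h'\ne j_h$. Such a candidate shares only the codewords of the first $h-1$ slots with the true message, so Lemma \ref{lem} in Appendix \ref{app:err} applies if
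\[
\sum_{k<h}q_k+\sum_{k\ge h}R_k\le\sum_{k\ge h}b_k+d.
\]
If $R_k\ge e_k$ for all $k<h$, this follows by subtracting $\sum_{k<h}r_k\ge\sum_{k<h}e_k$ from the sum-rate bound. Otherwise $R_k<e_k\le b_k$ for all $k\ge h$, and it follows from $\sum_{k<h}q_k\le c_{\{1,\dots,h-1\}}\le d$.
\end{proof}

\section{Gaussian Channels}\label{sec:gauss}

Consider the channel
\begin{gather*}
Y_{12}=K_{12}X_{10}+Z_1,\qquad Y_{21}=K_{21}X_{20}+Z_2,\\
Y_k=K_{k0}X_{k0}+Z_{0k}\quad(k=1,2),\qquad Y_3=K_{10}X_{13}+K_{20}X_{23}+Z_{03}.
\end{gather*}
The gains are nonnegative. The noises are jointly Gaussian with mean zero and variance $N$, and are independent across channel uses. User $k$ has average power at most $P_k$. With $C(x)=\frac12\log(1+x)$, let $\cR_G$ be the closure of the pairs satisfying (\ref{eq:df}) with
\begin{gather}
a_1=\alpha_1C\Big(\frac{K_{12}^2P_{10}}{N}\Big),\qquad a_2=\alpha_2C\Big(\frac{K_{21}^2P_{20}}{N}\Big),\qquad b_k=\alpha_kC\Big(\frac{K_{k0}^2P_{k0}}{N}\Big),\nonumber\\
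c_T=\alpha_3C\Big(\frac{\sum_{k\in T}K_{k0}^2P_{k3}}{N}\Big),\qquad
d=\alpha_3C\Big(\frac{\sum_kK_{k0}^2P_{k3}+(\sum_kK_{k0}\sqrt{Q_k})^2}{N}\Big),\label{eq:gauss}
\end{gather}
for some slot lengths and nonnegative powers obeying $\alpha_kP_{k0}+\alpha_3(P_{k3}+Q_k)\le P_k$. The next theorem recovers the regions of \cite[Corollary 5 and Theorem 6]{AV}.

\begin{theorem}\label{th:gauss}
The region $\cR_G$ is achievable in one block of order $(1,2,3)$. It is the capacity region if $K_{12}>K_{10}$, $K_{21}>K_{20}$, and the pairs $(Z_1,Z_{01})$ and $(Z_2,Z_{02})$ have correlation coefficients $K_{10}/K_{12}$ and $K_{20}/K_{21}$.
\end{theorem}
\begin{proof}
The argument is given in Appendix \ref{app:gauss}.
\end{proof}

\section{Conclusion}\label{sec:concl}

When the second speaker re-encodes the first speaker's cooperative message and the speaking order is chosen to suit the rates, the split $r_k=\min\{R_k,a_k\}$ achieves the whole region of \cite{AV}. The proof uses one random coding bound and no elimination, and it extends directly to $m$ users. Single-block codes need the choice of order on some discrete channels, but not on the two-user Gaussian channel.

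\appendices

\section{Error Analysis}\label{app:err}

In the lemma below, $\bs{X}$ is the transmitted input sequence, $\bs{Y}$ is a decoder's observation, and $\bs{G}$ consists of the codewords that a class of wrong candidates shares with the true message.

\begin{lemma}\label{lem}
Let $(\bs{G},\bs{X},\bs{Y})$ be a sequence of independent Markov triples $G_i\to X_i\to Y_i$, with a fixed law in each slot. Let $J=\sum_t\alpha_tI_t(X;Y|G)$, where $I_t$ is computed under the law of slot $t$ and the sum is over the observed slots. Suppose that each of $L$ random sequences $\bs{X}'$ has conditional law $p(\bs{x}|\bs{G})$ given $(\bs{G},\bs{X},\bs{Y})$. If $L<2^{\lambda nJ}$ for a fixed $\lambda\in(0,1)$, then
\[
\Pr\{p(\bs{Y}|\bs{X}')\ge p(\bs{Y}|\bs{X})\text{ for some }\bs{X}'\}\to0 .
\]
\end{lemma}
\begin{proof}
If $J=0$, then $L=0$. Let $J>0$ and put $\imath=\log\big(p(\bs{Y}|\bs{X})/p(\bs{Y}|\bs{G})\big)$. Given $(\bs{G},\bs{X},\bs{Y})$, each $p(\bs{Y}|\bs{X}')$ has mean $p(\bs{Y}|\bs{G})$. By Markov's inequality and the union bound, the conditional probability of the event is at most $L2^{-\imath}$. For $\lambda<\mu<1$, its probability is therefore at most
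\[
\Pr\{\imath\le\mu nJ\}+2^{-(\mu-\lambda)nJ}.
\]
This vanishes, since $\imath/n\to J$ in probability by the law of large numbers in each slot.
\end{proof}

Fix the message $(j_1,j_2,\ell_1,\ell_2)$, and consider the ideal system in which the encoders use the true cooperative parts. With the same codebook and channel randomness, the actual system agrees with it until a user decodes wrongly. It is thus enough to show that all three decoders succeed in the ideal system, counting ties as errors.

\begin{table}[t]
\centering
\caption{Classes of wrong candidates}\label{tab:err}
\begin{tabular}{|c|c|c|c|c|}
\hline
decoder & candidates & shared codewords $\bs{G}$ & $\rho$ & $J$\\ \hline
user 2 & $j_1'\ne j_1$ & none & $r_1$ & $a_1$\\ \hline
user 1 & $j_2'\ne j_2$ & none & $r_2$ & $a_2$\\ \hline
destination & $(j_1',j_2')=(j_1,j_2)$, $\{k:\ell_k'\ne\ell_k\}=T\ne\emptyset$ & $\bs{x}_{10},\bs{x}_{20},\bs{s},(\bs{x}_{k3})_{k\notin T}$ & $q_T$ & $c_T$\\ \hline
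destination & $j_1'=j_1$, $j_2'\ne j_2$ & $\bs{x}_{10}$ & $q_1+R_2$ & $b_2+d$\\ \hline
destination & $j_1'\ne j_1$ & none & $R_1+R_2$ & $b_1+b_2+d$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab:err} partitions the wrong candidates of each decoder. A class has fewer than $2^{\lambda n\rho}$ members, because the true message is excluded. In the slots that the decoder observes, every codeword of a candidate outside $\bs{G}$ has a different index from the transmitted one. By the construction of the codebook, the candidate's input sequence therefore has law $p(\bs{x}|\bs{G})$ given $(\bs{G},\bs{X},\bs{Y})$. The inequalities $\rho\le J$ are exactly (\ref{eq:con}). Lemma \ref{lem} applies to each of the finitely many classes, so the error probability vanishes.\hfill$\square$

\section{Proof of the Outer Bound}\label{app:outer}

Let $F_i$ be the listening user's observation at time $i$, taken to be constant in mode 3, and let $S_i=F^{i-1}$. Each input $X_{k,i}$ is a function of $(W_k,S_i)$.

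As in Willems' converse for conferencing \cite{conf}, the messages are independent given $S_i$. Indeed, $p(w_1,w_2,f^{i-1})$ is $p(w_1)p(w_2)$ times one transition probability for each earlier time in mode 1 or 2. A factor from mode $k$ depends only on $(w_k,f^{i-1})$, so the product separates in $w_1$ and $w_2$. Hence in mode 3 the two inputs are independent given $S_i$.

Write $W_T=(W_k)_{k\in T}$, and let $X_i$ denote the inputs active at time $i$. Fano's inequality and the chain rule give
\begin{align*}
nR_T-o(n)&\le\sum_iI(W_T;Y_i,F_i|W_{T^c},Y^{i-1},S_i),\\
n(R_1+R_2)-o(n)&\le\sum_iI(W_1,W_2;Y_i|Y^{i-1})\le\sum_iI(X_i;Y_i).
\end{align*}
In the first sum, the conditioning determines the inputs of the users outside $T$. Since the channel is memoryless and conditioning reduces entropy, the $i$th term is
\begin{itemize}
\item zero in mode $k\in\{1,2\}\setminus T$;
\item at most $I(X_{k,i};Y_i,F_i)$ in mode $k\in T$;
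\item at most $I(X_{T,i};Y_i|X_{T^c,i},S_i)$ in mode 3.
\end{itemize}
Regard each time $i$ as a parameter choice that spends all its time in one mode, and mix these choices with weights $1/n$ as in Section \ref{sec:red}. For the enhanced channel we obtain
\[
R_T-o(1)\le a_T+c_T,\qquad R_1+R_2-o(1)\le b_1+b_2+d.
\]
That channel has $a_k\ge b_k$, so $e_k=b_k$. As $\cR^+$ is closed, it contains $(R_1,R_2)$.\hfill$\square$

\section{Proof for the Gaussian Channel}\label{app:gauss}

\subsection{Achievability}
Take $X_{k0}\sim\mathcal{N}(0,P_{k0})$ and $X_{k3}=\sqrt{Q_k}S+\sqrt{P_{k3}}\check{X}_k$, with $S,\check{X}_1,\check{X}_2$ independent standard Gaussians. This gives (\ref{eq:gauss}). The input $0$ is silent, and the modification in Proposition \ref{pr:order}(c) preserves both users' average powers. Lemma \ref{lem} holds with densities. Indeed, inputs of finite power have finite mutual information, so the information densities are integrable and the law of large numbers applies.

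To meet the power constraint, first reduce all powers slightly, and let user $k$ send zeros once its energy would exceed $nP_k$. By the law of large numbers, the true codewords trigger this rule with vanishing probability. Continuity of (\ref{eq:gauss}) gives all of $\cR_G$.

\subsection{Converse}
Under the stated correlation, $Y_1-(K_{10}/K_{12})Y_{12}=Z_{01}-(K_{10}/K_{12})Z_1$ is independent of $(X_{10},Z_1)$. The same holds in slot 2, so the channel is physically degraded. Appendix \ref{app:outer}, with densities and differential entropies, gives (\ref{eq:df}) up to $o(1)$ for a parameter choice satisfying $\alpha_k\mathbb{E}X_{k0}^2+\alpha_3\mathbb{E}X_{k3}^2\le P_k$. Put
\[
P_{k0}=\mathbb{E}X_{k0}^2,\qquad P_{k3}=\mathbb{E}\operatorname{Var}(X_{k3}|S),\qquad Q_k=\mathbb{E}\big[(\mathbb{E}[X_{k3}|S])^2\big].
\]
These powers are admissible. Conditional independence and the Cauchy--Schwarz inequality give
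\begin{align*}
\mathbb{E}\operatorname{Var}(Y_3|X_{T^c},S)&=N+\sum_{k\in T}K_{k0}^2P_{k3},\\
\mathbb{E}Y_3^2&\le N+\sum_kK_{k0}^2P_{k3}+\Big(\sum_kK_{k0}\sqrt{Q_k}\Big)^2.
\end{align*}
The Gaussian law maximizes entropy for a given variance. Together with Jensen's inequality, this bounds $a_k,b_k,c_T,d$ by their values in (\ref{eq:gauss}). Hence $(R_1,R_2)\in\cR_G$.\hfill$\square$

\begin{thebibliography}{12}

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``A coding theorem for multiple access channels with correlated sources,'' \emph{Bell Syst. Tech. J.}, vol.~52, no.~7, pp. 1037--1076, 1973.

\bibitem{conf}
F.~M.~J. Willems, ``The discrete memoryless multiple access channel with partially cooperating encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp. 441--445, 1983.

\bibitem{gf}
F.~M.~J. Willems, E.~C. van~der Meulen, and J.~P.~M. Schalkwijk, ``Achievable rate region for the multiple-access channel with generalized feedback,'' in \emph{Proc. Allerton Conf. on Communication, Control and Computing}, 1983, pp. 284--292.

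\bibitem{AV}
A.~Abu Al~Haija and M.~Vu, ``Achievable rates and outer bound for the half-duplex MAC with generalized feedback,'' arXiv:1108.0024, 2011.

\bibitem{AVisit}
A.~Abu Al~Haija and M.~Vu, ``A half-duplex cooperative scheme with partial decode-forward relaying,'' in \emph{Proc. IEEE ISIT}, 2011, arXiv:1106.0488.

\bibitem{AVrate}
A.~Abu Al~Haija and M.~Vu, ``Rate maximization for half-duplex multiple access with cooperating transmitters,'' arXiv:1203.1588, 2012.

\bibitem{LC}
S.-H. Lee and S.-Y. Chung, ``A unified approach for network information theory,'' arXiv:1401.6023, 2014.

\bibitem{LL}
Y.~Liu and C.~T. Li, ``One-shot coding over general noisy networks,'' arXiv:2402.06021, 2024.

\bibitem{CE}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp. 572--584, 1979.

\bibitem{Sh57}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, no.~1, pp. 6--25, 1957.

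\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp. 2307--2359, 2010.

\bibitem{Sh49}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, no.~4, pp. 656--715, 1949.

\end{thebibliography}
\end{document}
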